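\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\MX}{\mathcal M_X}
\newcommand{\MZ}{\mathcal M_Z}
\newcommand{\AZ}{\mathcal A_Z}

\title{A Direct Proof of the Conjugation Theorem\\ for Exponential Family Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in a latent variable model reduces to a parameter update when the prior and the posterior belong to one exponential family. Sokoloski's Conjugation Theorem identifies all the exponential family likelihoods for which this happens. Its proof combines a classification of joint densities by their conditionals with a separate analysis of the latent marginal. Here we prove the theorem in a few lines without either ingredient. We observe that the posterior stays in the family exactly when the sufficient statistic of the observation, extended by a constant, lies in a certain linear subspace, and we read off every parameter in the theorem by projecting onto that subspace. The proof relies on no earlier result, and does not require either family to be minimal.
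\end{abstract}

\section{Introduction}

A latent variable model (LVM) explains an observation $x$ by an unobserved state $z$, and Bayes' rule turns a prior over $z$ into a posterior. In general the posterior is more complicated than the prior. The classical exception is a conjugate family of priors, which Bayes' rule maps into itself~\cite{diaconis,acs93}.

Sokoloski~\cite{sokoloski} built a theory of exact inference and learning on this exception. Its central result, the Conjugation Theorem, says that an exponential family of priors is conjugate for an exponential family likelihood if and only if (i) the natural parameters and (ii) the log-partition function of the likelihood are affine functions of the sufficient statistic of the prior.

The proof in~\cite{sokoloski} obtains (i) and (ii) separately. For (i), it forms a joint density and cites the theorem of Arnold and Strauss~\cite{as91} (see~\cite[Theorem~3]{acs01}), by which a density with exponential family conditionals must be a so-called harmonium~\cite{welling}. That theorem rests in turn on the solution of a functional equation in two variables~\cite{aczel}. Makin~\cite{makin} gives a self-contained derivation of the harmonium form, and Shekhovtsov et al.~\cite{shekhovtsov} use it to obtain (i) for variational autoencoders. For (ii), the proof integrates the observation out of the harmonium and compares the result with the prior, a step known as the Conjugation Lemma.

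In this paper we work with the likelihood alone, and obtain (i) and (ii) in one step. Conjugacy makes each log-likelihood affine in the latent sufficient statistic. Each log-likelihood is also a linear combination of the natural parameters and the log-partition function. For a minimal family the coefficient vectors of these combinations span the whole space, so the natural parameters and the log-partition function are themselves affine. An orthogonal projection takes the place of the spanning property when the family is not minimal.

The ingredients have well-known precedents. That conjugacy forces the log-likelihood to be affine in the statistic of the prior is known from Bar-Lev, Enis and Letac~\cite{barlev}, and appears in Ardeshiri et al.~\cite{ardeshiri}. Treating the log-partition function as one more coordinate is how natural conjugate priors are built~\cite{diaconis,johnson}. Extracting an affine relation from sufficiently many independent points is the standard device behind the functional equation above, and is also used in identifiability theory~\cite{khemakhem}. Our contribution is the short route from these ideas to the whole theorem, and the removal of its minimality assumptions. We state the results in Section~\ref{sec:conjugation} and prove them in Appendix~\ref{app:proofs}.

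\section{Background}

We follow the notation of~\cite{sokoloski}. The observable variable $X$ and the latent variable $Z$ take values in $\mathcal X$ and $\mathcal Z$, and subscripts show which variable an object belongs to. Vectors and matrices are bold, and a dot denotes their products.

\subsection{Exponential Families}

A $\sigma$-finite base measure $\mu_X$ and a sufficient statistic $\V s_X \colon \mathcal X \to \mathbb R^{d_X}$ define the exponential family $\MX$ of densities
\[
q_X(x) = e^{\V s_X(x) \cdot \bth - \psi_X(\bth)},
\qquad
\psi_X(\bth) = \log \int_{\mathcal X} e^{\V s_X(x) \cdot \bth}\, d\mu_X(x),
\]
where the natural parameters $\bth$ range over all vectors at which the log-partition function $\psi_X$ is finite. We define $\MZ$ likewise, and assume that both families are nonempty. Let
\[
\AZ = \operatorname{span}\{1, s_{Z,1}, \dots, s_{Z,d_Z}\}
\]
be the vector space of affine functions of $\V s_Z$. By definition, a positive probability density on $\mathcal Z$ belongs to $\MZ$ exactly when its logarithm belongs to $\AZ$.

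We call $\MX$ minimal if no nontrivial linear combination of $1, s_{X,1}, \dots, s_{X,d_X}$ vanishes $\mu_X$-almost everywhere. The definition in~\cite{sokoloski} is worded a little more weakly, but our proof of the Conjugation Theorem uses neither version.

\subsection{Likelihoods and Posteriors}

An exponential family likelihood $f_{X \mid Z} \colon \mathcal Z \to \MX$ assigns to each $z$ a density with natural parameters $\bth_{X \mid Z}(z)$, which may be any measurable function of $z$. We write it as
\begin{equation}\label{eq:pairing}
\log f_{X \mid Z}(x \mid z) = \V a(x) \cdot \V u(z),
\end{equation}
where
\[
\V a(x) = \big(1,\ \V s_X(x)\big),
\qquad
\V u(z) = \big(-\psi_X(\bth_{X \mid Z}(z)),\ \bth_{X \mid Z}(z)\big).
\]
For a prior $q_Z$, the posterior at $x$ is
\begin{equation}\label{eq:bayes}
q_{Z \mid X = x}(z) = \frac{f_{X \mid Z}(x \mid z)\, q_Z(z)}{q_X(x)},
\qquad
q_X(x) = \int_{\mathcal Z} f_{X \mid Z}(x \mid z)\, q_Z(z)\, d\mu_Z(z).
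\end{equation}
The normalizer $q_X(x)$ is positive, and the posterior exists when it is finite. We call $x$ \emph{admissible} if the posterior at $x$ exists for at least one prior in $\MZ$. In~\cite{sokoloski} posteriors are taken to exist throughout, so that every observation is admissible.

\section{Conjugation by Projection}\label{sec:conjugation}

We first characterize the likelihoods that support conjugate priors, and then derive the consequences for joint densities.

\subsection{Conjugate Prior Families}

\begin{definition}[Conjugate Prior Family]
We call $\MZ$ a conjugate prior family for $f_{X \mid Z}$ if, for every prior in $\MZ$ and every observation at which its posterior exists, that posterior belongs to $\MZ$.
\end{definition}

Whether a given observation keeps the posterior in $\MZ$ is a linear condition, and it does not involve the prior.

\begin{lemma}[The Subspace Lemma]\label{lem:subspace}
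The set
\[
\mathcal C = \{\V c \in \mathbb R^{1 + d_X} : \text{the function } \V c \cdot \V u \text{ belongs to } \AZ\}
\]
is a linear subspace. If $q_Z \in \MZ$ and its posterior at $x$ exists, then $q_{Z \mid X = x} \in \MZ$ if and only if $\V a(x) \in \mathcal C$.
\end{lemma}

Under conjugacy we may therefore replace $\V u(z)$ in Equation~\ref{eq:pairing} by its projection onto $\mathcal C$, all of whose components are affine in $\V s_Z(z)$. This gives the theorem.

\begin{theorem}[The Conjugation Theorem]\label{thm:conjugation}
Let $\MX$ and $\MZ$ be any exponential families, minimal or not, and let $f_{X \mid Z} \colon \mathcal Z \to \MX$ be a likelihood. For $\MZ$ to be a conjugate prior family for $f_{X \mid Z}$, it is necessary and sufficient that there exist vectors $\bth_X$ and $\brho$, a matrix $\bTh_{XZ}$, and a scalar $\chi$ such that
\begin{equation}\label{eq:form}
\log f_{X \mid Z}(x \mid z) = \V s_X(x) \cdot \big(\bth_X + \bTh_{XZ} \cdot \V s_Z(z)\big) - \V s_Z(z) \cdot \brho - \chi
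\end{equation}
for every admissible $x$ and every $z$.
\end{theorem}

When posteriors exist throughout, Equation~\ref{eq:form} concerns all $x$ and $z$, and we recover the theorem of~\cite{sokoloski} with both minimality hypotheses removed. We keep track of existence only because Equation~\ref{eq:form} does not guarantee it (Sec.~\ref{sec:improper}).\footnote{As in~\cite{sokoloski}, we read identities between densities pointwise. To identify densities that agree almost everywhere, enlarge $\AZ$ to the vector space of functions that agree $\mu_Z$-almost everywhere with an affine function of $\V s_Z$. The proof is unchanged. Equation~\ref{eq:projection} has finitely many components, so Equation~\ref{eq:form} then holds outside one null set of $z$ that does not depend on $x$.}

If $\MX$ is minimal, admissibility drops out of the statement altogether, and conjugacy can be tested with one prior and finitely many observations.

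\begin{corollary}\label{cor:finite}
If $\MX$ is minimal, then the following are equivalent.
\begin{enumerate}
\item[(a)] $\MZ$ is a conjugate prior family for $f_{X \mid Z}$.
\item[(b)] Some prior in $\MZ$ has a posterior in $\MZ$ at $\mu_X$-almost every $x$.
\item[(c)] Some prior in $\MZ$ has a posterior in $\MZ$ at each of $d_X + 1$ observations whose sufficient statistics are affinely independent.
\item[(d)] For some parameters, Equation~\ref{eq:form} holds for all $x$ and $z$.
\end{enumerate}
\end{corollary}

\subsection{Conjugated Harmoniums}

A harmonium density is a joint density of the form
\begin{equation}\label{eq:harmonium}
q_{XZ}(x,z) \propto e^{\V s_X(x) \cdot \bth_X + \V s_Z(z) \cdot \bth_Z + \V s_X(x) \cdot \bTh_{XZ} \cdot \V s_Z(z)}.
\end{equation}
In~\cite{sokoloski} the description of conjugate LVMs as constrained harmoniums comes first, and the Conjugation Theorem is deduced from it. We may now reverse this order.

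\begin{corollary}\label{cor:harmonium}
Let $q_{XZ} = f_{X \mid Z}\, q_Z$, where $q_Z$ is any probability density on $\mathcal Z$ whose posterior exists at every $x$. Then the prior and all the posteriors belong to $\MZ$ if and only if $q_{XZ}$ can be written as in Equation~\ref{eq:harmonium} with parameters that satisfy
\begin{equation}\label{eq:constraint}
\psi_X\big(\bth_X + \bTh_{XZ} \cdot \V s_Z(z)\big) = \V s_Z(z) \cdot \brho + \chi
\end{equation}
for some $\brho$ and $\chi$, and all $z$.
\end{corollary}

\section{Example Likelihoods}

Two normal likelihoods mark the limits of these statements. Neither is needed for the proofs.

\subsection{Conjugation on a Hyperplane}

Let $\MX$ be the normal family on $\mathbb R^d$ with identity covariance, so that $\mu_X$ is standard normal, $\V s_X(\V x) = \V x$, and $\psi_X(\bth) = \frac12 \bth \cdot \bth$. Let $\MZ$ be the univariate normal family, so that $\AZ$ consists of the polynomials of degree at most two. For $\bth_{X \mid Z}(z) = (0, \dots, 0, |z|)$ we have
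\[
\log f_{X \mid Z}(\V x \mid z) = x_d |z| - \tfrac12 z^2.
\]
Every posterior exists, and it is normal exactly when $x_d = 0$. This hyperplane contains $d$ affinely independent points, yet $\MZ$ is not conjugate. The number $d_X + 1$ in Corollary~\ref{cor:finite} therefore cannot be lowered.

\subsection{A Missing Posterior}\label{sec:improper}

Let $X$ be centred normal with variance $z > 0$, where $s_X(x) = x^2$ and $d\mu_X = dx/\sqrt{2\pi}$. Let $\V s_Z(z) = (z, 1/z, \log z)$ with Lebesgue base measure. Both families are minimal, and
\[
\log f_{X \mid Z}(x \mid z) = -\frac{x^2}{2z} - \frac12 \log z
\]
has the form of Equation~\ref{eq:form}. For the prior $q_Z(z) \propto z^{-1/2} e^{-z}$ in $\MZ$ and the observation $x = 0$, however, the product of likelihood and prior is proportional to $z^{-1} e^{-z}$, which is not integrable. The sufficiency half of the Conjugation Theorem, here as in~\cite{sokoloski}, can thus only concern posteriors that exist.

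\section{Discussion}

The earlier proof of the Conjugation Theorem builds a joint density, classifies it by solving a functional equation, recovers its likelihood, and then computes its latent marginal. The classification allows an arbitrary prior, so it sets aside the hypothesis $q_Z \in \MZ$, and the Conjugation Lemma is needed to bring that hypothesis back. We use the hypothesis at the outset to cancel the prior. The log-partition function then has the same status as each natural parameter, and what remains is one logarithm and one projection, with no equation to solve, no basis to choose, and no integral to evaluate.

The subspace $\mathcal C$ also describes how conjugacy fails. Either $\mathcal C$ is the whole space and every posterior belongs to $\MZ$, or the observations with a posterior in $\MZ$ have their sufficient statistics in one proper affine subspace, the same for all priors in $\MZ$.

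\appendix

\section{Proofs}\label{app:proofs}

The first two proofs below together form the complete proof of the Conjugation Theorem.

\begin{proof}[Proof of Lemma~\ref{lem:subspace} (The Subspace Lemma)]
The set $\mathcal C$ is a subspace because $\AZ$ is a vector space. By Equations~\ref{eq:pairing} and~\ref{eq:bayes}, as functions of $z$,
\[
\log q_{Z \mid X = x} = \V a(x) \cdot \V u + \big(\log q_Z - \log q_X(x)\big).
\]
The term in parentheses belongs to $\AZ$. Hence the left side belongs to $\AZ$ if and only if $\V a(x) \cdot \V u$ does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conjugation} (The Conjugation Theorem)]
For necessity, let $\bPi$ be the matrix of the orthogonal projection onto $\mathcal C$. It is symmetric, so its rows lie in $\mathcal C$, which means that every component of $\bPi \cdot \V u$ belongs to $\AZ$. We name the coefficients of these affine functions by writing
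\begin{equation}\label{eq:projection}
\bPi \cdot \V u(z) = \big(-\V s_Z(z) \cdot \brho - \chi,\ \ \bth_X + \bTh_{XZ} \cdot \V s_Z(z)\big).
\end{equation}
If $\MZ$ is conjugate and $x$ is admissible, then $\V a(x) \in \mathcal C$ by Lemma~\ref{lem:subspace}. Thus $\V a(x) \cdot \bPi = \V a(x)$, and
\[
\log f_{X \mid Z}(x \mid z) = \V a(x) \cdot \V u(z) = \V a(x) \cdot \bPi \cdot \V u(z),
\]
which by Equation~\ref{eq:projection} is Equation~\ref{eq:form}.

For sufficiency, Equation~\ref{eq:form} shows that $\V a(x) \cdot \V u \in \AZ$ for every admissible $x$, and so every posterior belongs to $\MZ$ by Lemma~\ref{lem:subspace}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
For (a)$\implies$(b), fix any prior in $\MZ$. By Tonelli's theorem $\int q_X\, d\mu_X = 1$, so the posterior exists at almost every $x$.

For (b)$\implies$(c), minimality says that no nonzero vector is orthogonal to $\V a(x)$ for almost every $x$. The vectors $\V a(x)$ at the observations in (b) therefore span $\mathbb R^{1 + d_X}$, and we may choose a basis among them. Linear independence of the vectors $\V a(x)$ is the same as affine independence of the statistics $\V s_X(x)$.

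For (c)$\implies$(d), Lemma~\ref{lem:subspace} shows that $\mathcal C$ contains a basis of $\mathbb R^{1 + d_X}$. Hence $\bPi$ is the identity, and Equations~\ref{eq:pairing} and~\ref{eq:projection} give Equation~\ref{eq:form} at every $x$ and $z$.

Finally, (d)$\implies$(a) by Theorem~\ref{thm:conjugation}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:harmonium}]
For $\implies$, every $x$ is admissible, and Lemma~\ref{lem:subspace} gives $\V a(x) \in \mathcal C$ for all $x$. By the same lemma $\MZ$ is a conjugate prior family, so Equation~\ref{eq:form} holds everywhere. Multiplying this likelihood by the prior, whose natural parameters we denote by $\bth_Z^*$, gives Equation~\ref{eq:harmonium} with $\bth_Z = \bth_Z^* - \brho$. The condition that the likelihood integrates to one over $x$ is Equation~\ref{eq:constraint}.

For $\impliedby$, Equation~\ref{eq:harmonium} shows that $\log q_{XZ}(x, \cdot) \in \AZ$ for every $x$, so the posteriors belong to $\MZ$. Integrating Equation~\ref{eq:harmonium} over $x$ and applying Equation~\ref{eq:constraint} gives $q_Z(z) \propto e^{\V s_Z(z) \cdot (\bth_Z + \brho)}$, so the prior does too.
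\end{proof}

\end{document}
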